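\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\rm T}}
\newcommand{\F}{_{\rm F}}
\newcommand{\uu}{{\bf u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\fl}{fl}

\title{A short error analysis of the HA-type modified Gram-Schmidt orthogonalization with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MGS-HA, due to Imakura and Yamamoto, orthogonalizes the columns of an $m\times n$ matrix $Z$ in the inner product of a symmetric positive definite matrix $A$, using $n$ products with $A$.
We give a short, self-contained proof of their bounds on its representation error and loss of $A$-orthogonality, for runs without breakdown, underflow or overflow.
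The proof tests the computed basis against the auxiliary vectors that the algorithm stores, which removes $A$ from the analysis of the inner loop.
The dimension factor in the orthogonality bound is $\mathcal O(mn^{1/2})$ if all inner products are summed in one fixed order, and $\mathcal O(m^{3/2}n^{1/2})$ for arbitrary orders.
The same proof bounds the loss of $A$-orthogonality by this factor times $\uu(\kappa(A)+\kappa(A)^{1/2}\kappa(A^{1/2}Z))$, where $\uu$ is the unit roundoff, provided that the resulting bound is sufficiently small.
A $2\times2$ example shows that the exponent $1/2$ cannot be lowered with a constant independent of $\uu$.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite and let $Z\in\mathbb R^{m\times n}$ $(m\ge n)$ have full column rank.
This paper concerns rounding errors in the factorization
\begin{equation}
 Z=QR,\qquad Q\T AQ=I_n, \label{eq:qr}
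\end{equation}
with $R$ upper triangular, which is used in weighted least squares and in generalized eigensolvers.

For $A=I_m$, Bj\"orck \cite{Bjorck} showed that the modified Gram-Schmidt (MGS) orthogonalization loses orthogonality at most in proportion to the condition number of $Z$; see also \cite{BP}.
Rozlo\v zn\'ik, T\r uma, Smoktunowicz and Kopal \cite{RTSK} extended this result to general $A$.
Other algorithms for \eqref{eq:qr} are analyzed in \cite{LL,Shao}.
Imakura and Yamamoto \cite{IY} introduced MGS-HA, which needs $n$ matrix-vector multiplications (MV) instead of $2n$, and showed that it retains the bounds of \cite{RTSK}.
Their proof, the only one known to us, estimates the local error of each $A$-inner product to first order and inserts the result into the proof of \cite[Theorem 3.2]{RTSK}.

Our aim is a simpler proof of these bounds.
MGS-HA stores a matrix $P\approx AQ$, and its inner loop uses $P$ but never $A$.
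We therefore analyze $P\T Q$ in place of $Q\T AQ$.
One telescoping sum then gives the representation error, controls all intermediate vectors, and bounds the upper triangle of $P\T Q$.
The matrix $A$ enters afterwards, through estimates for a single normalization step.
No result of \cite{IY,RTSK} is used and no higher-order term is neglected.

Several ingredients are classical.
Multiplying the strict upper triangle of a Gram matrix by $R$ is Bj\"orck's device \cite{Bjorck}, and the comparison of the singular values of $R$ with those of the data goes back to \cite{Bjorck,BP}.
Projecting with two families of vectors is the viewpoint of two-sided Gram-Schmidt processes; see, e.g., \cite{GPS}.
Bounding a summation error by the partial sums is standard \cite[Section 4.2]{Higham}.

Section~\ref{sec:alg} recalls the algorithm and the bounds to be proved.
Section~\ref{sec:error} contains the proof.
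Section~\ref{sec:examples}, which the proof does not need, gives two examples on sharpness, and Section~\ref{sec:conclusion} summarizes the results.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|\F$ for the Frobenius norm and $\|\bm x\|_A=(\bm x\T A\bm x)^{1/2}$.
The smallest singular value is $\sigma_{\min}$, and $\kappa(X)=\|X\|/\sigma_{\min}(X)$.
Absolute values and inequalities between arrays are entrywise, and $\triu(X)$ is the upper triangle of $X$ including the diagonal.
We put $B:=A^{1/2}Z$.

\section{MGS-HA and its error bounds}
\label{sec:alg}
\subsection{The algorithm and the arithmetic}
\begin{algorithm}[t]
\caption{MGS-HA \cite[Algorithm 5]{IY}, with input $Z=[\bm z_1^{(0)},\dots,\bm z_n^{(0)}]$ and $A$}
\label{alg:ha}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,n$}
\FOR{$i=1,\dots,j-1$}
\STATE $r_{ij}=\bm p_i\T\bm z_j^{(i-1)}$,\quad $\bm z_j^{(i)}=\bm z_j^{(i-1)}-r_{ij}\bm q_i$
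\ENDFOR
\STATE $\bm x_j=A\bm z_j^{(j-1)}$,\quad $r_{jj}=\sqrt{\bm x_j\T\bm z_j^{(j-1)}}$
\STATE $\bm q_j=\bm z_j^{(j-1)}/r_{jj}$,\quad $\bm p_j=\bm x_j/r_{jj}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on, the symbols of Algorithm~\ref{alg:ha} denote \emph{computed} quantities, and $Q=[\bm q_1,\dots,\bm q_n]$, $P=[\bm p_1,\dots,\bm p_n]$, $R=(r_{ij})$.
The row-oriented version performs the same operations and needs no separate treatment.
As is implicit in \cite{IY}, we consider a run that completes, so that all $r_{jj}>0$, without underflow or overflow.

The error of each arithmetic operation or square root is at most $\uu$ relative to the exact result, and also relative to the computed result \cite[Section 2.2]{Higham}.
Let $\gamma_k=k\uu/(1-k\uu)$ and assume $2m\uu<1$.
A product of $k$ rounding factors differs from 1 by at most $\gamma_k$ when $k\uu<1$, and each term of a computed inner product of length $m$ carries at most $m$ such factors \cite[Section 3.1]{Higham}.

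We call the summation order \emph{fixed} if all inner products, including those within an MV, add their $m$ terms in the same way, for example left to right, pairwise or in blocks.
Set
\begin{equation}
 \eps:=\begin{cases}\gamma_{2m}&\text{for a fixed order},\\ \sqrt m\,\gamma_{2m}&\text{for arbitrary orders},\end{cases}
 \qquad
 \rho:=\max_{i\le j}\frac{\|\bm z_j^{(i-1)}\|}{\|\bm z_j^{(i-1)}\|_A}.
\end{equation}
Note that $2\uu\le2\gamma_n\le\eps$ and $\rho\le\|A^{-1}\|^{1/2}$.

\subsection{The bounds of Imakura and Yamamoto}
The result of \cite[Eqs.~(11) and (28)]{IY} is\footnote{The factor $\uu$ in \eqref{eq:IYrep} is missing from the printed formula (11) of \cite{IY}.}
\begin{gather}
 \|Z-QR\|\le\mathcal O(n^{3/2})\uu\,(\|Z\|+\|Q\|\|R\|), \label{eq:IYrep}\\
 \|Q\T AQ-I_n\|\le\frac{\eta_1}{1-\eta_1}\le\frac{\eta_2}{1-\eta_2}\quad\text{if }\eta_2<1, \label{eq:IYorth}
\end{gather}
where
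\[
 \eta_1=\mathcal O(m^{3/2})\uu\|A\|\|Q\|\rho\,\kappa(B),\qquad
 \eta_2=\mathcal O(m^{3/2})\uu\,\kappa(A)\kappa(B).
\]
The underlying theorem of \cite{RTSK}, as stated in \cite[Theorem 6.3]{LL}, has the factor $m^{3/2}n$ in place of $m^{3/2}$.
We obtain $m^{3/2}n^{1/2}$ for arbitrary orders, and $m^{3/2}$ itself for a fixed order, both with absolute constants.
Section~\ref{sec:ex1} shows that the error model of \cite{IY} alone cannot give a constant independent of $n$.

\section{Analysis of error bounds}
\label{sec:error}
We use the rounding error bound for inner products in the following form.

\begin{lemma}\label{lem:sum}
Let $C=C_1+\dots+C_m$ be an array of inner products of length $m$, where $C_l$ holds their $l$th terms.
If $\|\sum_ls_lC_l\|\F\le K$ for all $s_l\in\{0,\pm1\}$, then the computed array satisfies $\|\fl(C)-C\|\F\le\eps K$.
\end{lemma}
\begin{proof}
With a fixed order, the evaluation consists of $2m-1$ operations on arrays.
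Let $e_k$ be the sum of the Frobenius norms of the first $k$ rounding errors.
Before rounding, the $k$th result is a sum of distinct $C_l$ and distinct earlier errors.
Hence $K+e_k\le(1+\uu)(K+e_{k-1})$, and $e_{2m-1}\le\gamma_{2m}K$.
With arbitrary orders, the error is at most $\gamma_m\sum_l\|C_l\|\F\le\gamma_m\sqrt m\,K$, since $\sum_l\|C_l\|\F^2$ is the average of $\|\sum_l\pm C_l\|\F^2$ over all signs.
\end{proof}

\subsection{Bound on the representation error}
Let $\bm r_i\T$ be the $i$th row of $R$, and define the $m\times n$ matrices
\[
 Z_i:=[\bm0,\dots,\bm0,\bm z_i^{(i-1)},\dots,\bm z_n^{(i-1)}],\qquad
 D_i:=Z_i-Z_{i+1}-\bm q_i\bm r_i\T ,
\]
with $Z_1=Z$ and $Z_{n+1}=0$. Telescoping gives
\begin{equation}
 Z_i=\sum_{k\ge i}\bm q_k\bm r_k\T+\sum_{k\ge i}D_k. \label{eq:tail}
\end{equation}
Put $d:=\sum_k\|D_k\|\F$ and $M:=\|Q\|\F\|R\|$.

\begin{proposition}\label{prop:rep}
We have $\|Z-QR\|\le d\le2\gamma_nM\le\eps M$.
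\end{proposition}
\begin{proof}
The first inequality is \eqref{eq:tail} with $i=1$.
Column $i$ of $D_i$ comes from the division that forms $\bm q_i$, and each later column from one multiplication and one subtraction.
Thus $|D_i|\le\uu(|\bm q_i\bm r_i\T|+|Z_{i+1}|)$.
Any sum of distinct matrices $\bm q_k\bm r_k\T$ has Frobenius norm at most $M$, so $\|Z_{i+1}\|\F\le M+d$ by \eqref{eq:tail}.
Summing over $i$ gives $d\le n\uu(2M+d)$, that is, $d\le2\gamma_nM$.
\end{proof}
Since $M\le\sqrt n\|Q\|\|R\|$, this proves \eqref{eq:IYrep}.

\subsection{Bound on the loss of biorthogonality}
Write
\[
 \triu(P\T Q)=I_n+\Lambda+U,
\]
with $\Lambda$ diagonal and $U$ strictly upper triangular.
The next proposition is the main step. It uses no property of $A$ and no estimate of the errors in the MV.

\begin{proposition}\label{prop:bi}
If $\eps\le1/200$, then $\|\Lambda\|\F\le3\eps\|P\|\|Q\|\F$ and $\|UR\|\F\le6\eps\|P\|M$.
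\end{proposition}
\begin{proof}
The number $r_{jj}^2$ equals $\bm x_j\T\bm z_j^{(j-1)}$ with at most $m+2$ rounding factors on each term.
Dividing by $r_{jj}^2$, we see that $1$ equals $\bm p_j\T\bm q_j$ with at most $m+4$ factors on each term.
Hence $|\Lambda_{jj}|\le\gamma_{m+4}\|\bm p_j\|\|\bm q_j\|\le3\eps\|P\|\|\bm q_j\|$, which gives the first bound.

For $Y=[\bm y_1,\dots,\bm y_n]$, let $L(Y)$ be the matrix with rows $\bm y_i\T Z_i$.
By \eqref{eq:tail},
\[
 L(Y)=\triu(Y\T Q)R+E(Y),\qquad E(Y):=\sum_k[\bm y_1,\dots,\bm y_k,\bm0,\dots,\bm0]\T D_k.
\]
Thus $\|E(Y)\|\F\le\|Y\|d\le\eps\|Y\|M$ and $\|L(Y)\|\F\le2\|Y\|M$. Taking $Y=P$ gives
\begin{equation}
 UR=(L(P)-R)-E(P)-\Lambda R. \label{eq:key}
\end{equation}
Since $UR$ is strictly upper triangular, only the entries with $i<j$ matter.
There, $r_{ij}$ is the computed value of the inner product $L(P)_{ij}=\bm p_i\T\bm z_j^{(i-1)}$.
Weighting the terms of these inner products by $s_l$ replaces $P$ by ${\rm diag}(s_l)P$, so Lemma~\ref{lem:sum} applies with $K=2\|P\|M$.
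The three terms of \eqref{eq:key} therefore contribute at most $(2+1+3)\eps\|P\|M$.
\end{proof}

\subsection{Bound on the loss of $A$-orthogonality}
We now bring in $A$, starting with a single normalization step.

\begin{lemma}\label{lem:norm}
If $\eps\kappa(A)\le1/200$, then for every $j$,
\[
 \|\bm p_j-A\bm q_j\|\le3\eps\|A\|\|\bm q_j\|,\qquad
 0.9\le\|\bm q_j\|_A\le1.1,\qquad \|\bm q_j\|\le1.1\rho.
\]
\end{lemma}
\begin{proof}
Write $\bm z=\bm z_j^{(j-1)}$, $r=r_{jj}$, and drop the index $j$.
Lemma~\ref{lem:sum} with $K=\|A\|\|\bm z\|$ gives $\|\bm x-A\bm z\|\le\eps\|A\|\|\bm z\|$.
The first claim follows from $\|\bm z\|\le(1+\uu)r\|\bm q\|$ and
\[
 r\|\bm p-A\bm q\|\le\|\bm x-A\bm z\|+\uu\|\bm x\|+\uu\|A\|\|\bm z\|\le2.1\eps\|A\|\|\bm z\|.
\]
Next,
\begin{equation}
 \bigl|r^2-\|\bm z\|_A^2\bigr|\le\gamma_{m+2}\|\bm x\|\|\bm z\|+\eps\|A\|\|\bm z\|^2\le3\eps\kappa(A)\|\bm z\|_A^2, \label{eq:r}
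\end{equation}
so $0.99\le\|\bm z/r\|_A\le1.01$ and $\|\bm z/r\|\le1.01\rho$.
Rounding $\bm z/r$ to $\bm q$ changes either norm by a relative amount of at most $\uu\kappa(A)^{1/2}\le1/400$.
\end{proof}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:alg}, suppose that
\[
 \delta:=\sqrt n\,\eps\bigl(\kappa(A)+\kappa(A)^{1/2}\kappa(B)\bigr)\le1/200.
\]
Then
\begin{equation}
 \|Q\T AQ-I_n\|\le\sqrt n\,\eps\rho\bigl(5\|A\|\|Q\|+54\|A\|^{1/2}\kappa(B)\bigr)\le54\delta. \label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
We use induction on $n$, only to bound $\|A^{1/2}Q\|$.
Deleting the last column of $Z$ does not increase $\delta$.
The theorem for the first $n-1$ columns, if there are any, and Lemma~\ref{lem:norm} for the last give
\begin{equation}
 \|A^{1/2}Q\|^2\le(1+54/200)+1.1^2<1.6^2. \label{eq:Q}
\end{equation}
Put $\alpha:=\sqrt n\,\eps\rho\|A\|^{1/2}$ and $\beta:=\alpha\|A\|^{1/2}\|Q\|$. Then $\alpha\kappa(B)+\beta/2\le\delta$.
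By Lemma~\ref{lem:norm} and \eqref{eq:Q},
\[
 \eps\|A\|^{1/2}\|Q\|\F\le1.1\alpha,\qquad
 \|AQ-P\|\F\le3.3\alpha\|A\|^{1/2},\qquad
 \|P\|\le1.7\|A\|^{1/2}.
\]
Propositions~\ref{prop:rep} and \ref{prop:bi} thus yield
\begin{equation}
 \|B-A^{1/2}QR\|\le2\alpha\|R\|,\qquad \|\Lambda\|\le6\alpha,\qquad \|UR\|\le12\alpha\|R\|. \label{eq:three}
\end{equation}
Define the symmetric matrix $N$ by
\begin{equation}
 Q\T AQ-I_n=U+U\T+N. \label{eq:split}
\end{equation}
Then $\triu(N-\Lambda)=\triu((AQ-P)\T Q)$, and so
\[
 \|N\|\le\sqrt2\,\|AQ-P\|\F\|Q\|+\|\Lambda\|\le5\beta+6\alpha\le0.05.
\]

It remains to bound $\kappa(R)$. Let $\|\bm v\|=1$ and $\bm y=R\bm v$.
By \eqref{eq:split}, $\|Q\bm y\|_A^2-\|\bm y\|^2=\bm y\T(2UR\bm v+N\bm y)$.
Dividing by $\|Q\bm y\|_A+\|\bm y\|\ge\|\bm y\|$ and using \eqref{eq:three}, we obtain
\[
 \bigl|\,\|B\bm v\|-\|R\bm v\|\,\bigr|\le26\alpha\|R\|+0.05\|R\bm v\|.
\]
Apply this to the two extreme right singular vectors of $R$. Since $26\alpha\le26\alpha\kappa(B)\le0.13$,
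\[
 0.82\|R\|\le\|B\|=\kappa(B)\sigma_{\min}(B)\le1.05\kappa(B)\sigma_{\min}(R)+0.13\|R\|.
\]
Hence $\kappa(R)\le2\kappa(B)$, and
\[
 \|Q\T AQ-I_n\|\le2\|UR\|\|R^{-1}\|+\|N\|\le5\beta+54\alpha\kappa(B)\le54\delta.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:IY}
For a fixed summation order, \eqref{eq:IYorth} holds with
\[
 \eta_1=260\,m^{3/2}\uu\|A\|\|Q\|\rho\,\kappa(B),\qquad
 \eta_2=1600\,m^{3/2}\uu\,\kappa(A)\kappa(B).
\]
For arbitrary orders, it holds with both quantities multiplied by $n^{1/2}$.
\end{corollary}
\begin{proof}
If $\eta_2<1$, then $\gamma_{2m}\le4m\uu$ and $\delta\le\eta_2/200$.
Since $\|A\|^{1/2}\|Q\|\ge\|\bm q_1\|_A\ge0.9$, the middle term of \eqref{eq:main} is at most $65\sqrt n\,\eps\rho\|A\|\|Q\|\kappa(B)\le\eta_1$.
Finally, \eqref{eq:Q} gives $\|Q\|\rho\le1.6\|A^{-1}\|$, so $\eta_1\le\eta_2$.
\end{proof}

\subsection{Comparison with the earlier proof}
The proof in \cite[Section 3.2]{IY}, following \cite{RTSK}, treats each update as a perturbed $A$-orthogonal projection.
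This requires three things: the local error $r_{ij}-\bm q_i\T A\bm z_j^{(i-1)}$, traced through four rounded operations; a correction vector for each update, which also accounts for $\|\bm q_i\|_A\ne1$; and a passage to the $A$-norm for every intermediate vector.
Here $r_{ij}$ is an ordinary inner product, there are no correction vectors, and the intermediate vectors are read off from \eqref{eq:tail}, which the representation error needs anyway.
In particular, only the terms with $i=j$ in $\rho$ were used.

The same change explains why \eqref{eq:main} is sharper than \eqref{eq:IYorth}.
MGS-HA forms $r_{jj}$ and $\bm p_j$ from the same vector $\bm x_j$, so the error of the MV cancels in $\bm p_j\T\bm q_j$.
That error ends up in $N$, which is never multiplied by $R^{-1}$.

\section{Examples}
\label{sec:examples}
\subsection{Example I: dependence on $n$}
\label{sec:ex1}
The model in \cite{IY} assumes of an inner product only that its error is at most $\gamma_m|\bm x|\T|\bm y|$.
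Take $m=n=4^k$, $A=I_m$, and let $Z$ be a Hadamard matrix divided by $\sqrt m$.
Give every $r_{ij}$ with $i<j$ the error $m\uu/2$, and let all other operations be exact.
As $\uu\to0$ with $m$ fixed, $|\bm p_i|\T|\bm z_j^{(i-1)}|\to1$, so the model permits these errors.
Here $P=Q$, $\Lambda=E(P)=0$ and $R\to I_n$. Therefore \eqref{eq:key} gives
\[
 \|Q\T Q-I_n\|=(1+o(1))\,m(m-1)\uu/2,
\]
although $\kappa(A)=\kappa(B)=1$.
In that model, the constant in the factor $\mathcal O(m^{3/2})$ of \eqref{eq:IYorth} must thus depend on $n$.

\subsection{Example II: dependence on $\kappa(A)$}
Conjecture 1 of \cite{IY} proposes a bound of order $m^{3/2}\uu(\kappa(A)+\kappa(B))$.
Theorem~\ref{thm:main} has an extra factor $\kappa(A)^{1/2}$ in the second term, and this factor is necessary.

\begin{proposition}\label{prop:sharp}
Consider binary arithmetic with rounding to nearest and no fused multiply-add.
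Let $t\ge8$ be a power of two with $\uu t^3\le2^{-14}$.
There are $2\times2$ floating-point matrices $A$ and $Z$, satisfying the hypothesis of Theorem~\ref{thm:main}, for which
\[
 \kappa(A)\le5t^2,\qquad\kappa(B)\le3t^2,\qquad\|Q\T AQ-I_2\|\ge\uu t^3/16.
\]
\end{proposition}
\begin{proof}
Put $s=t^{-2}$, $\xi=\uu t/8$ and
\[
 A=\frac12\begin{bmatrix}1&-1\\-1&1+s\end{bmatrix},\quad
 \bm a=\begin{bmatrix}t+1\\t\end{bmatrix},\quad
 \bm b=\begin{bmatrix}t-1\\t\end{bmatrix},\quad
 \bm w=s\bm b+\xi(\bm a+\bm b).
\]
Let $Z=[\bm a,\bm a+\bm w]$.
The entries of $A$, $Z$ and $\bm w$ are multiples of $2\uu t$ of modulus less than $2t$, and hence floating-point numbers.
The vectors $\bm a,\bm b$ are $A$-orthonormal, so $B$ has the singular values of
$\left[\begin{smallmatrix}1&1+\xi\\0&s+\xi\end{smallmatrix}\right]$.
Thus $\kappa(B)\le\|B\|\F^2/|\det B|\le3t^2$ and $\kappa(A)\le({\rm tr}\,A)^2/\det A\le5t^2$.
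With $\eps=\gamma_4$, this gives $\delta\le44\uu t^3<1/200$.

The first column is processed exactly: $r_{11}=1$, $\bm q_1=\bm a$ and $\bm p_1=A\bm a=\frac12(1,-1+1/t)\T$.
Let $c=(t-1)(1+s)+2t\xi$, a floating-point number in $(t/2,t)$, where the spacing is $\uu t$.
The two products in $\bm p_1\T(\bm a+\bm w)$ are $(c+2)/2$ and $-(c-\uu t/4)/2$.
The first is exact and the second rounds to $-c/2$.
Hence $r_{12}=1$ and $\bm z_2^{(1)}=\bm w$.

The estimate \eqref{eq:r}, which also holds for the computed radicand, shows that the run completes with $r_{22}\le1.01\|\bm w\|_A\le1.5s$.
Since $\bm p_1\T\bm w=\xi$ and the entries of $\bm w$ lie in $(0,2/t)$,
\[
 \bm q_1\T A\bm q_2\ge\frac{\xi-\uu|\bm p_1|\T|\bm w|}{r_{22}}\ge\frac{\xi-2\uu/t}{1.5s}\ge\frac{\xi}{2s}=\frac{\uu t^3}{16}.\qedhere
\]
\end{proof}

In this example $\uu(\kappa(A)+\kappa(B))\le8\uu t^2$, and $t$ may tend to infinity as $\uu\to0$.
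The conjectured bound therefore fails for every constant independent of $\uu$.
So does any version of Theorem~\ref{thm:main} with a smaller power of $\kappa(A)$ multiplying $\kappa(B)$.

\section{Conclusions}
\label{sec:conclusion}
The error bounds of MGS-HA follow from the telescoping sum \eqref{eq:tail}, tested against the stored vectors $\bm p_i$.
The argument recovers the bounds of \cite{IY} with explicit constants, the dimension factor for the loss of $A$-orthogonality being $\mathcal O(mn^{1/2})$ for a fixed summation order and $\mathcal O(m^{3/2}n^{1/2})$ in general.
It also replaces $\kappa(A)\kappa(A^{1/2}Z)$ by $\kappa(A)+\kappa(A)^{1/2}\kappa(A^{1/2}Z)$ in both the hypothesis and the conclusion.
The other implementation proposed in \cite{IY}, MGS-HP, obtains $\bm x_j$ by a recurrence, so Lemma~\ref{lem:norm} does not apply to it and it is not covered here.

\end{document}
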